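# A Short Proof of the Sampling Guarantee for Question Selection in Interactive Program Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Liang, Xiong, Zhang and Hu showed that their algorithm *SampleSy*, given enough independent samples, selects a question almost as good as that of the exact *minimax branch* strategy. We prove this theorem in two short paragraphs, under the same hypotheses and with half the stated failure probability. The proof compares answer classes in pairs and needs only Markov's inequality and a union bound. We also show that the error bound stated for their second algorithm, *EpsSy*, fails on some very large instances. We prove a replacement for error rates at most 1/2, assuming fresh samples in each turn, a different sample size, and the notion of good question used in their worked example or their prose.

**Keywords:** Interaction, Program Synthesis, Sampling

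## 1 Introduction

An interactive synthesizer asks the user questions until the intended program is determined. Each question divides the remaining programs into *cells*, one for each answer. The *minimax branch* strategy picks the question whose heaviest cell is lightest. Since the cells are too large to weigh, *SampleSy* [7] draws random programs and counts them instead. Its guarantee [7, Theorem 3.2], which we take as the main theorem of that paper, says that counting loses more than a factor $1+\epsilon$ only with exponentially small probability.

The simplest earlier argument we know goes through uniform convergence. It applies Hoeffding's inequality [6] to both tails of every cell, so that all weights are estimated accurately at once. It then passes from true costs to estimated costs and back. This gives exactly the constants in [7]. (The authors' own proof is in a supplement that we have not examined.)

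No weight actually has to be estimated. Suppose the best question has two cells of weight $1/2$, and a worse question has a cell of weight $3/4$. The worse question can be chosen only if that cell receives no more samples than one of the two lighter cells. In general, a mistake requires a heavy set to tie or lose a count against a light set.

This event has a direct bound. If the weights differ by more than $\delta$, multiply a running product by $1-\delta$ for each sample in the heavy set only, and by $1+\delta$ for each sample in the light set only. After $n$ samples the product has mean at most $(1-\delta^2)^n$. When the heavy set ties or loses, the product is at least the square root of that number, and Markov's inequality finishes the proof. Thus both uniform convergence and Hoeffding's inequality, with its analytic estimate of a moment generating function, drop out.

The contributions are as follows.

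- A complete elementary proof of the main theorem (Section 3.2). It depends on nothing after it.
- A variant in which the sample size needed for fixed $\epsilon$ is linear rather than quadratic in the number of answers, up to a logarithm (Section 3.3).
- A counterexample to the stated error bound of *EpsSy*, and a corrected bound for fresh samples, $\epsilon\le 1/2$, and two of the three definitions of a good question found in [7] (Section 4).

## 2 The Question Selection Problem

### 2.1 Questions and Cells

Let $\mathbb P$ be a program domain with prior $\varphi$, and let $\mathbb Q$ be a nonempty set of questions. We take $\mathbb Q$ finite, since the bounds are otherwise vacuous. Program $p$ gives the answer $\mathbb D[p](q)$ to question $q$. Let $d$ be the largest number of different answers to a single question.

For a history $C$ of questions and answers, $\mathbb P|_C$ is the set of programs consistent with $C$. We write $\mu=\varphi|_C$ for the prior conditioned on this set.

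**Definition 2.1 (Cells and Cost).** The *cells* of $q$ are the at most $d$ parts into which its answers divide $\mathbb P|_C$. Its *cost* is
$$cost(q)=\max\{\mu(A): A\text{ is a cell of }q\}.$$

In [7], cells are weighed by $\varphi$ rather than $\mu$. This multiplies all costs by the same constant and changes no statement below.

### 2.2 The Minimax Branch Strategy

**Definition 2.2 (Minimax Branch).** This strategy asks a question $q_0$ of minimum cost.

The main theorem compares *SampleSy* with this strategy in one turn. It does not use the $O(\log^2|\mathbb P|)$ approximation ratio that [7, Theorem 2.8] takes from the decision tree literature. That ratio cannot hold for arbitrary priors, as Dasgupta's lower bound for greedy strategies [3] shows. Appendix D gives an instance.

## 3 Algorithm I: *SampleSy*

### 3.1 Overview

*SampleSy* draws a list $P=(p_1,\dots,p_n)$ of independent samples from $\mu$. Let $N(A)$ be the number of indices $i$ with $p_i\in A$. The algorithm asks a question $q_1$ that minimizes
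$$\max\{N(A):A\text{ is a cell of }q\},$$
breaking ties arbitrarily.

The SMT encoding in [7] minimizes the maximum, over $i$, of the number of later samples that give the same answer as $p_i$. That maximum is attained at the first sample of a fullest cell and equals its count minus one. So the encoding has the same minimizers.

### 3.2 Properties of *SampleSy*

We begin with a count between two fixed sets, which may overlap.

**Lemma 3.1.** *If $\mu(A)-\mu(B)>\delta>0$, then $\Pr[N(A)\le N(B)]\le e^{-n\delta^2/2}$.*

*Proof.* Note that $\delta<1$, and put
$$Z=\prod_{i=1}^n\bigl(1-\delta\,\mathbf 1_A(p_i)+\delta\,\mathbf 1_B(p_i)\bigr)>0 .$$
By independence, $\mathbb E Z\le(1-\delta^2)^n$. If $N(A)\le N(B)$, each factor $1-\delta$ can be paired with its own factor $1+\delta$. There are at most $n/2$ pairs, and the unpaired factors are at least $1$, so $Z\ge(1-\delta^2)^{n/2}$. By Markov's inequality, this has probability at most $(1-\delta^2)^{n/2}\le e^{-n\delta^2/2}$. ∎

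The main theorem follows. The statement in [7] has $2d|\mathbb Q|$ in place of $d|\mathbb Q|$.

**Theorem 3.2.** *For every instance and history, $n$ independent samples from $\varphi|_C$, and every $\epsilon>0$,*
$$\Pr\bigl[cost(q_1)>(1+\epsilon)\,cost(q_0)\bigr]\le d\,|\mathbb Q|\,\exp\Bigl(-\frac{n\epsilon^2}{2d^2}\Bigr).$$

*Proof.* Call $q$ *bad* if $cost(q)>(1+\epsilon)\,cost(q_0)$, and fix a heaviest cell $A_q$ of each bad $q$. Since $q_0$ has at most $d$ cells, each of its cells $B$ satisfies
$$\mu(A_q)-\mu(B)>\epsilon\cdot cost(q_0)\ge\epsilon/d .$$
If *SampleSy* selects a bad $q$, then $N(A_q)\le N(B)$ for the fullest cell $B$ of $q_0$. There are at most $d|\mathbb Q|$ pairs $(q,B)$, all fixed before sampling. Apply Lemma 3.1 with $\delta=\epsilon/d$ to each pair and add the bounds. ∎

### 3.3 Dependence on the Number of Answers

Changing the factors in the product improves the dependence on $d$. The proof is in Appendix A.

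**Proposition 3.3.** *Under the hypotheses of Theorem 3.2, the same probability is also at most*
$$d\,|\mathbb Q|\exp\Bigl(-\frac{n\epsilon^2}{(4+2\epsilon)\,d}\Bigr).$$

## 4 Algorithm II: *EpsSy*

The other sampling guarantee in [7] concerns *EpsSy*. It cannot be proved as stated, so we refute it and give a replacement. In this section $\mathbb P$ is finite.

### 4.1 The Algorithm

Programs are *indistinguishable* if they agree on all questions, and a *class* is an equivalence class of this relation. The *error rate* is the probability that the output is distinguishable from a target drawn from $\varphi$.

*EpsSy* keeps a recommended program $r\in\mathbb P|_C$, chosen from the history, and a confidence $c$, initially $0$. We assume that each turn draws a fresh independent sample $P$ from $\varphi|_C$, whose size is fixed beforehand and is at least $n$. The turn proceeds as follows.

1. **Sample rule.** If one class contains at least $(1-\epsilon/2)|P|$ samples, return a member of it.
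2. Otherwise ask a question whose fullest cell has the fewest samples, choosing among *good* questions if there are any.
3. If the answer contradicts $r$, replace $r$ and set $c=0$. If it agrees and the question was good, add $1$ to $c$.
4. **Confidence rule.** If $c\ge f_\epsilon$, return $r$.

Section 4.3 of [7] gives three different meanings to "$q$ is good".

- **(G1)**, in its displayed formula: at most half of all samples are distinguishable from $r$ and yet agree with $r$ on $q$.
- **(G2)**, in its Example 4.4: at least half of the samples distinguishable from $r$ disagree with $r$ on $q$.
- **(G3)**, in its prose: at least half of all samples disagree with $r$ on $q$.

Clearly (G3) implies (G2), and (G2) implies (G1).

### 4.2 Properties of *EpsSy*

Let $\beta\ge1$ bound the number of questions in every run. Theorem 4.6 of [7] asserts that the error rate is at most $\epsilon$ whenever
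$$n>\max\Bigl(18\ln\frac{2\beta|\mathbb Q|}{\epsilon},\ \frac{8}{\epsilon^2}\ln\frac4\epsilon\Bigr),\qquad f_\epsilon>\log_{3/2}\frac{2\beta}{\epsilon}.\tag{1}$$
The difficulty is that the sample rule can misfire in every turn, and (1) does not allow enough samples for this.

**Proposition 4.1.** *Let $\epsilon=1/200$. Under each of (G1), (G2) and (G3), there are an instance, a recommender and parameters satisfying (1) for which the error rate exceeds $\epsilon$. Under (G1), this is so even for arbitrarily large $n$.*

The instances, given in Appendix B, are very large and do not bear on the experiments in [7]. For (G2) and (G3), Lemma 3.1 leads to the following guarantee, proved in Appendix C. It keeps the original threshold $f_\epsilon$.

**Theorem 4.2.** *Let $0<\epsilon\le1/2$. Suppose that samples are fresh in each turn and that goodness means (G2) or (G3). If*
$$n\ge\frac{44}{\epsilon}\ln\frac{63\beta|\mathbb Q|}{\epsilon}\qquad\text{and}\qquad f_\epsilon>\log_{3/2}\frac{2\beta}{\epsilon},$$
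*then the error rate of EpsSy is at most $\epsilon$, for every recommender.*

## 5 Related Work

**Question selection.** The problem, both algorithms, and Theorem 3.2 up to its leading factor are due to Ji et al. [7]. Chan and Cotterell [1] study selection by information gain under language model priors, with query bounds stated for the exact posterior. The guarantees considered here concern finite samples.

**Tail bounds.** The inequality in Lemma 3.1 is not new. It is a special case of Hoeffding's inequality [6], and $(1-\delta^2)^{n/2}$ is the classical Chernoff bound [2] for a majority vote. Products of such factors are familiar from boosting [4] and from betting proofs of concentration [12]. Other elementary treatments of Chernoff bounds include [5, 8, 10]. Our contribution is to reduce the theorem to the one case where pairing factors gives the required constant immediately.

**Empirical risk minimization.** Comparing each candidate directly with the best one is a standard way to obtain fast rates, as in Massart and Nédélec [9]. We use that idea for an objective that is a maximum over cells.

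**Optimal decision trees.** Dasgupta [3] gives upper and lower bounds for the greedy strategy. Szyfelbein [11] gives a simple logarithmic approximation for uniform priors, using a different greedy rule. These results concern the whole interaction rather than one sampled choice.

## 6 Conclusion

*SampleSy* can choose badly only when a heavy cell ties or loses a count against a light one, and a single product bounds the probability of that event. This proves its guarantee at full strength. The same lemma helps repair the guarantee of *EpsSy*, under the hypotheses of Theorem 4.2.

## Appendices

### A Proof of Proposition 3.3

Take a pair $A=A_q$ and $B$ from the proof of Theorem 3.2. Put $s=\epsilon/2$ and $g=(1+s)^{\mathbf 1_B-\mathbf 1_A}$. Pointwise, $g\le1+s\mathbf 1_B-\frac{s}{1+s}\mathbf 1_A$. Since $\mu(B)\le cost(q_0)$ and $\mu(A)>(1+2s)\,cost(q_0)$,
$$\mathbb E g\le 1-\frac{s^2}{1+s}\,cost(q_0)\le 1-\frac{\epsilon^2}{(4+2\epsilon)d}.$$
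The event $N(A)\le N(B)$ is the event $\prod_i g(p_i)\ge1$, so it has probability at most $(\mathbb Eg)^n$. Add over the pairs. ∎

### B Proof of Proposition 4.1

Take programs $u_0,\dots,u_M$ and questions $1,\dots,M$, where $u_i$ answers yes to question $j$ exactly when $i=j$. Give $u_0$ weight $49/50$ and each other program weight $1/(50M)$. Recommend the most probable consistent program. Draw exactly $n$ samples in each turn.

*We may take $\beta=M$.* After a yes, one program remains and no further question is asked. Before that, $r=u_0$. If the sample rule does not fire, some question splits the sample, while every question that does not split it receives only no from the samples. Under each definition, if a question of the second kind is good, so is one of the first kind, and the latter has a smaller fullest cell. Hence every question asked splits the sample, and none is repeated.

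*The run stops early.* Let $n$ and $f_\epsilon$ be the least integers satisfying (1), and let $M\to\infty$ through even values. Then $n=36\ln M+O(1)$. When the target is $u_0$, each turn draws only copies of $u_0$ with conditional probability at least
$$(49/50)^n\ge e^{-n/49}=\Omega(M^{-36/49}),$$
in which case the sample rule fires. So with probability $1-o(1)$ this run asks at most $M/2$ questions.

*Stopping early causes errors.* With the same random choices, the run is identical for every target $u_i$, $i\ge1$, whose question was not asked. There are at least $M/2$ such targets, and the output is correct for at most one of them. The error rate is therefore at least
$$(1-o(1))\,\frac{M/2-1}{50M}\longrightarrow\frac1{100}>\epsilon .$$

Finally, assume (G1) and allow any larger $n$. On target $u_0$, Markov's inequality shows that in each turn, with conditional probability at least $24/25$, at most half of the samples differ from $u_0$. Every question is then good. As $f_\epsilon=O(\log M)$, the run again stops within $M/2$ questions with probability $1-o(1)$, uniformly in $n$. The preceding paragraph applies. ∎

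### C Proof of Theorem 4.2

Given the past, the target has law $\mu=\varphi|_C$ and is independent of the new sample. Let $W$ be the set of programs distinguishable from $r$, and let $W_q$ consist of those in $W$ that agree with $r$ on $q$. Call a class *light* if its mass under $\mu$ is below $1-2\epsilon/3$. Call a turn *misleading* if either

- (a) it asks a good question $q$ with $\mu(W_q)>\frac23\mu(W)$, or
- (b) the sample rule returns a member of a light class.

**Misleading turns are rare.** Condition on the past. We write the bounds for a sample of size $n$; they only improve for larger samples.

For (a), condition also on which samples lie in $W$, and let $k$ be their number. A question is asked only if $k>\epsilon n/2$. These $k$ samples are independent with law $\mu(\cdot\mid W)$. For $q$ as in (a), this law gives $W_q$ a mass exceeding that of $W\setminus W_q$ by more than $1/3$. Goodness, however, requires $N(W_q)\le N(W\setminus W_q)$. By Lemma 3.1, (a) has probability at most $|\mathbb Q|e^{-k/18}\le|\mathbb Q|e^{-\epsilon n/36}$.

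For (b), list the classes in any order, and let $K$ be the first at which the accumulated mass exceeds $1/2$. The light classes are covered by at most three sets: the union of the classes before $K$, the union of those after $K$, and $K$ itself if it is light. Each such set $S$ has $\mu(S^c)\ge2\epsilon/3$, and (b) forces $N(S^c)\le\epsilon n/2$ for one of them. Markov's inequality applied to $(3/4)^{N(S^c)}$ gives
$$\Pr[N(S^c)\le\epsilon n/2]\le(4/3)^{\epsilon n/2}(1-\epsilon/6)^n\le e^{-\epsilon n/44},$$
because $\frac16-\frac12\ln\frac43>\frac1{44}$.

There are at most $\beta+1$ turns, and only the first $\beta$ can ask a question. So some turn is misleading with probability at most
$$(\beta|\mathbb Q|+3\beta+3)\,e^{-\epsilon n/44}\le 7\beta|\mathbb Q|\,e^{-\epsilon n/44}\le\epsilon/9 .$$
From now on, abort the run at its first misleading turn, before any answer or output. This decision depends only on the past and the sample.

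**The sample rule.** Given a history and sample on which this rule returns, the output is wrong with probability at most $2\epsilon/3$. Such errors therefore have total probability at most $2\epsilon/3$.

**The confidence rule.** Track the quantity
$$Y=\bigl((3/2)^c-1\bigr)\,\mathbf 1[\text{target}\in W],$$
which starts at $0$ and is frozen when the run ends. Condition on the past and on a sample that leads to question $q$. Before the answer, $Y$ has mean $\mu(W)((3/2)^c-1)$. After the answer, $Y=0$ unless the target lies in $W_q$.

If $q$ is not good, the mean does not increase. If $q$ is good, the new mean is
$$\mu(W_q)\bigl((3/2)^{c+1}-1\bigr)\le\mu(W)\bigl((3/2)^c-1\bigr)+\tfrac13,$$
since the turn is not misleading. Hence the final value satisfies $\mathbb EY\le\beta/3$.

A wrong return by the confidence rule has $Y>2\beta/\epsilon-1\ge3\beta/(2\epsilon)$. By Markov's inequality its probability is at most $2\epsilon/9$.

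The error rate is thus at most $\epsilon/9+2\epsilon/3+2\epsilon/9=\epsilon$. ∎

### D Minimax Branch under an Arbitrary Prior

This is a version of Dasgupta's example [3]. Arrange $2k$ programs in $k$ rows and two columns. Give each program in row $i$ weight $3^{-i}/2$. One further program $u$ takes the remaining weight, which exceeds $1/2$. The questions ask whether the target lies in a given row or a given column, and $u$ always answers no.

On target $u$, minimax branch chooses the question with the heaviest yes cell. Once the rows before $i$ are excluded, row $i$ has weight $3^{-i}$ and each column has weight below $\frac34 3^{-i}$. So the strategy asks about all $k$ rows, and its expected number of questions exceeds $k/2$.

Asking about the columns first, and then about the rows in order as needed, takes at most $2+\sum_{i\ge1}i\,3^{-i}<3$ questions on average. The ratio is $\Omega(|\mathbb P|)$.
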